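# A Short Proof of the Support Bound in Matrix-valued Optimal Mass Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ning, Georgiou and Tannenbaum introduced a transport problem for matrix-valued densities in which rotation is penalized with a weight $\lambda$. They showed that any two points in the support of an optimal plan satisfy $(x_2-x_1)(y_1-y_2)\le 4\lambda$. We give a proof that consists of one exchange of destinations and Jensen's inequality. It applies to plans with or without atoms, and it lowers the bound to $2\lambda$. An example shows that $2\lambda$ is the best constant and that the support of an optimal plan can contain a square.

## I. Introduction

Optimal mass transport (OMT), posed by Monge [1] and relaxed by Kantorovich [2], owes much of its structure to one observation: in an optimal plan, no two parcels of mass can gain by exchanging destinations. For the quadratic cost on the line, this forces the support of the plan to be monotone. Accounts of this principle include [3], [4], [5].

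Motivated by the power spectra of multivariable time series, Ning, Georgiou and Tannenbaum [6] extended OMT to matrix-valued densities. Their mass carries an orientation, and changing it has a price, weighted by $\lambda>0$. Paths may then cross in order to save on rotation. The main structural result of their paper, [6, Proposition 3], limits such crossings: two points of the support that are in decreasing position span a rectangle of area at most $4\lambda$. We know of no proof other than theirs, which rearranges the plan at four points and estimates the change in cost term by term.

In this paper we (1) give a shorter proof, which yields $2\lambda$ in place of $4\lambda$, (2) recover from the same proof the bound for the restricted problem of [6], which is treated separately there, and (3) show that $2\lambda$ cannot be improved. The whole proof of the main result is contained in Propositions 1 and 3, and it invokes no theorem of transport theory.

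## II. Preliminaries on Optimal Mass Transport

A scalar transportation plan is the law $m$ of a pair of real random variables $(X,Y)$ with prescribed marginals, and its quadratic cost is $\mathbb E(X-Y)^2$. The support of $m$ is the set of points all of whose neighborhoods have positive mass. The effect of exchanging two destinations is given by the identity

$$
(x-y)^2+(x'-y')^2=(x-y')^2+(x'-y)^2+2(x'-x)(y-y'). \tag{1}
$$

For an event $G$ we write $\mathbb E[Z;G]$ for $\mathbb E[Z\,1_G]$. When a plan has finite support, all the expectations below are finite sums.

## III. Matrix-valued Optimal Mass Transport

We recall the problem of [6], written for measures so as to cover both densities and point masses. Let $\mathcal F$ be the set of Borel measures $\boldsymbol\mu$ on $\mathbb R$ whose values are $n\times n$ Hermitian positive semi-definite matrices, with $\operatorname{tr}\boldsymbol\mu(\mathbb R)=1$.

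Let $\mathcal D$ be the set of $n\times n$ positive semi-definite matrices of unit trace, which we call *orientations*. For $A,B\in\mathcal D$ we have $\|A\|_{\rm F},\|B\|_{\rm F}\le 1$ and $\operatorname{tr}(AB)\ge0$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Hence

$$
\|A-B\|_{\rm F}^2\le 2. \tag{2}
$$

### A. Transportation plans and their cost

The partial traces are the linear maps on $n^2\times n^2$ matrices determined by

$$
\operatorname{tr}_1(A\otimes B)=\operatorname{tr}(B)A,\qquad \operatorname{tr}_0(A\otimes B)=\operatorname{tr}(A)B.
$$

They preserve positivity and trace. Given $\boldsymbol\mu_0,\boldsymbol\mu_1\in\mathcal F$, the set of plans $\boldsymbol M(\boldsymbol\mu_0,\boldsymbol\mu_1)$ consists of the Borel measures $\boldsymbol m$ on $\mathbb R^2$, with positive semi-definite $n^2\times n^2$ values, such that

$$
\operatorname{tr}_1\boldsymbol m(U\times\mathbb R)=\boldsymbol\mu_0(U),\qquad
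\operatorname{tr}_0\boldsymbol m(\mathbb R\times U)=\boldsymbol\mu_1(U)
$$

for all Borel sets $U$.

The *mass* $m=\operatorname{tr}\boldsymbol m$ is a probability measure with the same null sets and support as $\boldsymbol m$. Thus $\operatorname{tr}_1\boldsymbol m$ and $\operatorname{tr}_0\boldsymbol m$ have densities $a,b:\mathbb R^2\to\mathcal D$ with respect to $m$. These are the orientations at departure and at arrival, that is, the normalized partial traces of [6]. The cost of the plan is

$$
J(\boldsymbol m)=\int_{\mathbb R^2}\Big((x-y)^2+\lambda\|a(x,y)-b(x,y)\|_{\rm F}^2\Big)\,dm .
$$

A plan is *optimal* if it attains the minimum of $J$ over $\boldsymbol M(\boldsymbol\mu_0,\boldsymbol\mu_1)$. As usual this minimum is understood to be finite, since otherwise every plan would attain it.

### B. Plans as random variables

To *sample* a plan, draw $(X,Y)$ from $m$ and set $A=a(X,Y)$ and $B=b(X,Y)$. The marginal conditions then read

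$$
\mathbb E[A;X\in U]=\boldsymbol\mu_0(U),\qquad \mathbb E[B;Y\in U]=\boldsymbol\mu_1(U)\qquad\text{for all Borel }U, \tag{3}
$$

and $J(\boldsymbol m)$ equals

$$
\mathbb E(X-Y)^2+\lambda\,\mathbb E\|A-B\|_{\rm F}^2. \tag{4}
$$

We can also pass from random variables to a plan at no extra cost, even when $A$ and $B$ are not functions of $(X,Y)$.

**Proposition 1.** *Let $(X,A,Y,B)$ be a random element of $(\mathbb R\times\mathcal D)^2$ that satisfies (3). Then*

$$
\boldsymbol p(S):=\mathbb E[A\otimes B;\,(X,Y)\in S]
$$

*defines a plan in $\boldsymbol M(\boldsymbol\mu_0,\boldsymbol\mu_1)$ whose cost is at most (4).*

*Proof.* The matrix $\boldsymbol p(S)$ is positive semi-definite, with partial traces $\mathbb E[A;(X,Y)\in S]$ and $\mathbb E[B;(X,Y)\in S]$. So $\boldsymbol p$ is a plan by (3), its mass is the law of $(X,Y)$, and its orientations are $\mathbb E[A\mid X,Y]$ and $\mathbb E[B\mid X,Y]$. By Jensen's inequality,

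$$
\mathbb E\big\|\mathbb E[A-B\mid X,Y]\big\|_{\rm F}^2\le\mathbb E\|A-B\|_{\rm F}^2. \qquad\blacksquare
$$

The convexity statements of [6] also follow. Sample one of two plans, chosen with probabilities $\tau$ and $1-\tau$. The resulting $\boldsymbol p$ has the same partial traces, and so the same cost, as the corresponding convex combination of the two plans. Hence $J$ is convex. The marginal conditions are jointly linear in the plan and its marginals, so the transport problem and the interpolation problem [6, (16)] are convex programs.

## IV. On the Geometry of Optimal Plans

The following notion from [6] measures how far a set is from being monotone.

**Definition 2.** For $\kappa\ge0$, a subset of $\mathbb R^2$ is *$\kappa$-monotonically non-decreasing* when all pairs of its points $(x_1,y_1)$, $(x_2,y_2)$ satisfy

$$
(x_2-x_1)(y_1-y_2)\le\kappa .
$$

By (1), the left side is what we save in transport, per unit of rerouted mass, by uncrossing two paths. By (2), a unit of mass never pays more than $2\lambda$ for rotation. The proof below therefore uncrosses, all at once, the pairs for which the saving exceeds $2\lambda$.

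**Proposition 3.** *Let $\boldsymbol\mu_0,\boldsymbol\mu_1\in\mathcal F$ and $\lambda>0$. The support of every optimal plan $\boldsymbol m$ is $2\lambda$-monotonically non-decreasing. In particular, it is $4\lambda$-monotonically non-decreasing.*

*Proof.* Take independent samples $(X,A,Y,B)$ and $(X',A',Y',B')$ of $\boldsymbol m$, and put

$$
\Delta=(X'-X)(Y-Y'),\qquad G=\{\Delta>2\lambda\},\qquad
(\tilde Y,\tilde B)=\begin{cases}(Y',B')&\text{on }G,\\ (Y,B)&\text{otherwise.}\end{cases}
$$

Interchanging the two samples preserves their joint law and the event $G$. Hence $(\tilde Y,\tilde B)$ has the same law as $(Y,B)$, and $(X,A,\tilde Y,\tilde B)$ satisfies (3).

Now integrate (1) over $G$, where all its terms are nonnegative. The same symmetry gives

$$
\mathbb E[(X-Y)^2;G]=\mathbb E[(X-Y')^2;G]+\mathbb E[\Delta;G],
$$

and the left side is finite. So replacing $(Y,B)$ by $(\tilde Y,\tilde B)$ lowers the first term of (4) by $\mathbb E[\Delta;G]$. By (2), it raises the second term by at most $2\lambda\,\mathbb P(G)$. Proposition 1 therefore yields a plan of cost at most

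$$
J(\boldsymbol m)-\mathbb E[\Delta-2\lambda;\,G].
$$

Since $\boldsymbol m$ is optimal and $\Delta-2\lambda>0$ on $G$, we must have $\mathbb P(G)=0$. Thus the open set $\{(x'-x)(y-y')>2\lambda\}$ has $m\times m$ measure zero, and so it contains no pair of points of the support of $m$. $\blacksquare$

The mass of the competing plan is at most $m+\operatorname{tr}\boldsymbol\mu_0\times\operatorname{tr}\boldsymbol\mu_1$. The proof is therefore also valid if one admits only plans that have a density, or only plans on a given grid.

### A. Plans with prescribed orientations

Let $a_i:\mathbb R\to\mathcal D$ be the density of $\boldsymbol\mu_i$ with respect to $\operatorname{tr}\boldsymbol\mu_i$. To obtain a metric, the authors of [6] also minimize $J$ over the subset $\boldsymbol M_0(\boldsymbol\mu_0,\boldsymbol\mu_1)$ of plans of the form $a_0(x)\otimes a_1(y)\,m(dx,dy)$. Their bound for this problem [6, Proposition 5] needs no further computation.

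**Proposition 4.** *A plan of finite cost that minimizes $J$ over $\boldsymbol M_0(\boldsymbol\mu_0,\boldsymbol\mu_1)$ has $2\lambda$-monotonically non-decreasing support.*

*Proof.* In the preceding proof we now have $A=a_0(X)$ and $\tilde B=a_1(\tilde Y)$. The one competing plan used there thus lies in $\boldsymbol M_0(\boldsymbol\mu_0,\boldsymbol\mu_1)$. $\blacksquare$

## V. Example

We construct marginals for which the costs of transport and of rotation balance exactly on a square. Let $n=2$; larger $n$ is handled by padding with zeros. For $s,t\in[-1,1]$ and $\mathrm j=\sqrt{-1}$, consider the rank-one projections

$$
P(s)=\frac12\begin{bmatrix}1+s&\sqrt{1-s^2}\\ \sqrt{1-s^2}&1-s\end{bmatrix},\qquad
Q(t)=\frac12\begin{bmatrix}1-t&-\mathrm j\sqrt{1-t^2}\\ \mathrm j\sqrt{1-t^2}&1+t\end{bmatrix}.
$$

Put $r=\sqrt{\lambda/2}$ and $s(x)=\max\{-1,\min\{1,x/r\}\}$. Take any strictly positive probability density $f$ on $\mathbb R$, and let

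$$
\boldsymbol\mu_0(dx)=P(s(x))f(x)\,dx,\qquad \boldsymbol\mu_1(dy)=Q(s(y))f(y)\,dy. \tag{5}
$$

**Proposition 5.** *The marginals (5) admit an optimal plan whose mass has a strictly positive density on the square $[-r,r]^2$.*

The verification is in the appendix. This plan is not concentrated on a set of zero area, which gives an explicit instance of the phenomenon announced in [6]. Moreover, the corners $(-r,r)$ and $(r,-r)$ lie in its support and give

$$
(x_2-x_1)(y_1-y_2)=4r^2=2\lambda .
$$

Hence the constant in Proposition 3 is the best possible for every $\lambda>0$ and $n\ge2$. The optimal plan in this example is not unique: the plan carried by the diagonal has the same cost.

## VI. Conclusions

The support bound holds with the sharp constant $2\lambda$, for the same reason that scalar optimal plans are monotone. The exchange of destinations together with their orientations, the estimate (2) and the convexity of the cost all appear in [6]. The simplification comes from using that convexity in the exchange.

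The proof in [6] merges the rerouted mass with the mass already present at the two receiving points. It then has to follow four averaged matrices through three error terms, in two cases according to which of two masses is larger. Proposition 1 says that merging never increases the cost. This removes those estimates, along with the factor of two that they lose. Exchanging between two independent samples removes the case distinction. It also covers plans without atoms, whose cost cannot be changed by altering them at four points.

The other ingredients have precedents as well. Monotonicity of optimal couplings was expressed through two independent copies by Cuesta and Matrán [7]. A recent treatment of monotonicity through perturbations of a plan, including certain nonlinear costs, is [8]. Regarding the orientation as an additional random coordinate is analogous to the liftings used in [9] for unbalanced transport and in [10] for vector-valued measures.

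## VII. Appendix: Proof of Proposition 5

Let $(X,A,Y,B)$ be a sample of any plan $\boldsymbol m$ with the marginals (5). By (3), $\mathbb E[A\mid X]=P(s(X))$, and this matrix has norm one. Therefore

$$
\mathbb E\|A-P(s(X))\|_{\rm F}^2=\mathbb E\|A\|_{\rm F}^2-1\le0 .
$$

So $A=P(s(X))$ almost surely, and likewise $B=Q(s(Y))$.

Multiplying the matrices gives $\operatorname{tr}(P(s)Q(t))=(1-st)/2$. Since $\lambda=2r^2$,

$$
\lambda\|P(s)-Q(t)\|_{\rm F}^2=\lambda(1+st)=r^2(2+s^2+t^2)-r^2(s-t)^2 .
$$

Both $X$ and $Y$ have density $f$, and hence

$$
J(\boldsymbol m)=\lambda\int_{\mathbb R}\big(1+s(x)^2\big)f(x)\,dx+\int_{\mathbb R^2}\Big((x-y)^2-r^2\big(s(x)-s(y)\big)^2\Big)\,dm .
$$

The first term is finite and does not depend on the plan. The integrand of the second is nonnegative, because $x\mapsto r\,s(x)$ is $1$-Lipschitz. It vanishes on the diagonal and on $[-r,r]^2$. Every plan concentrated on the union of these two sets is therefore optimal.

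To obtain one, draw $X$ from $f$. If $|X|>r$, set $Y=X$. Otherwise draw $Y$ independently from $f$ conditioned on $[-r,r]$. The law $m$ of $(X,Y)$ has both marginal densities equal to $f$, so

$$
P(s(x))\otimes Q(s(y))\,m(dx,dy)
$$

is an optimal plan. On the square, its mass has the positive density $f(x)f(y)/\int_{-r}^r f$. $\blacksquare$
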